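# The Price of Local Privacy for Label-Invariant Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a hypothesis can be tested from $s$ samples when privacy is not a concern. How many users are needed to test it under $\epsilon$-local differential privacy? We determine the worst case over all hypotheses on $d$ features that are unaffected by renaming the values of each feature. This class contains uniformity, independence, conditional independence, and thresholds on entropy or mutual information. For every fixed $d$ and every domain size, $O(s^{d+2}/\epsilon^2)$ users suffice, each sending one bit non-interactively. The exponent $d+2$ is optimal for non-interactive schemes, and for $d\ge2$ it is optimal under arbitrary interaction. A single feature is the exception. There, three rounds and $O(s^{9/4}/\epsilon^2)$ users suffice to simulate the sample itself, up to the names of its values, and further interaction saves at most a constant factor.

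## 1 Introduction

Differential privacy limits what the output of a computation reveals about any one person. When a trusted curator holds the data, there is a general bound on its cost for hypothesis testing: any tester can be made $\epsilon$-private by multiplying its sample size by $O(1/\epsilon)$ [ADR18].

The local model has no curator, and each user randomizes her own datum. Sheffet [She18] asked how this randomization transforms a testing problem, and derived bounds for testing identity and for testing the independence of $d$ features. Most progress since then has come one problem at a time. A fully general conversion is impossible, because detecting a hidden parity takes exponentially more users than non-private samples [KLN+11]. However, a parity depends on how the values are named, and many standard hypotheses about categorical data do not. We show that all such hypotheses admit a general conversion, and we find its exact exponent.

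### 1.1 Background: Signaling Schemes and Label-Invariance

Each of $n$ users holds a *type*, drawn independently from an unknown distribution $p$ on a finite domain $\mathcal X=\mathcal X^1\times\dots\times\mathcal X^d$ of size $T$. The factors are the *features*. Users send discrete *signals* to an analyst. A signal may depend on the sender's type, her private coins, and public coins.

In a *non-interactive* scheme, each user sends one signal and all signals are sent at once. These are the non-symmetric schemes of [She18]. In an *interactive* scheme, signals are posted publicly and may depend on earlier signals, which also determine who speaks next. A user may speak any finite number of times, so this is the fully interactive model of [JMNR19].

A scheme is *$\epsilon$-private* if, for every value of the public coins, changing one user's type changes the probability of any transcript by a factor of at most $e^\epsilon$. All schemes below are $\epsilon$-private, with $\epsilon\le1$.

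A *relabeling* permutes the values of each feature separately. A testing problem $(H_0,H_1)$ is *label-invariant* if both sets of distributions are closed under relabelings. We assume nothing else about these sets.

### 1.2 Our Contribution and Organization

Fix $d$, and consider all label-invariant problems, over all domains, that can be solved non-privately with $s$ samples. We show that the worst-case number of users is as follows.

| | Non-interactive | Interactive |
|---|---|---|
| $d=1$ | $\tilde\Theta(s^{3}/\epsilon^2)$ | $\Theta(s^{9/4}/\epsilon^2)$ |
| $d\ge2$ | $\tilde\Theta(s^{d+2}/\epsilon^2)$ | $\tilde\Theta(s^{d+2}/\epsilon^2)$ |

The upper bounds contain no logarithms and do not depend on $T$. The tildes hide a factor of $\log^{d+2}s$ in the lower bounds. For comparison, hashing each feature to $O(s^2)$ values and privately learning the result to distance $O(1/s)$ takes $s^{4d+2}/\epsilon^2$ users. Our signals do not depend on the hypotheses, so they can be collected before the test is chosen.

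Section 3 gives the non-interactive conversion (Theorem 2) and shows that its exponent is optimal (Theorem 5).

Section 4 treats interaction over a single feature. Familiar examples suggest a quadratic law here: uniformity testing goes from $\sqrt T$ samples to $T$ users, and learning goes from $T$ to $T^2$. The true exponent is
$$2+\max_{r\ge2}\frac{r-2}{(r-1)^2}=\frac94,$$
where $r$ is the order of a collision and the maximum is attained at $r=3$ (Theorems 6 and 9). Since Theorem 6 simulates the sample, it applies to label-invariant estimators as well as testers.

### 1.3 Related Work

The bounds of [She18] were improved to optimal ones for identity testing and for independence of two features in [ACT20, ACF+21]. Sequentially interactive identity testing was studied in [AJM20, BB20, ACL+22]. Simple hypotheses and pairs of convex hypotheses are treated in [DJW13, JMNR19, PAJL25]. Particular label-invariant quantities, such as power sums and entropy, are studied in [BI21, BS25, Iss26]. Feldman and Ghazi [FG17] compare statistical queries on tuples of samples with ordinary statistical queries, without assuming symmetry. We know of no earlier work that determines the cost of local privacy for the class of label-invariant tests. The principle that symmetry rules out superpolynomial gaps between models is familiar from quantum query complexity [AA14].

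We use several existing ideas. Our basic mechanism is that of Bassily et al. [BNST17], in the form analyzed in [She18]. Theorem 5 adapts the parity example of [KLN+11]. The split into heavy and light types, with a Poisson approximation for the light ones, follows Valiant [Val11]. Estimating power sums with roots of unity is due to Ganguly [Gan04]. Issartel [Iss26] proves local lower bounds using priors with logarithmically many matching moments. In Theorem 9 only the first two moments match, and the proof must exploit cancellation between coordinates.

## 2 Preliminaries, Notation and Background

**Notation.** The letters $C,c$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, may depend on $d$ and on a fixed error parameter $\delta$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the positive semidefinite order, and $\circ$ for the entrywise product.

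**Hypothesis testing.** A tester must accept under every $p\in H_0$ and reject under every $p\in H_1$, each with probability at least $2/3$.

Write $s$ samples as the rows of an $s\times d$ array. Its *pattern* records, for each column, which entries are equal. For a label-invariant problem, a tester remains correct if its input is first randomly relabeled. Its acceptance probability on a given input is then a function $f$ of the pattern. We set $f=0$ on patterns that cannot occur in $\mathcal X$. When $d=1$ we may also shuffle the samples, so only the *profile* matters, namely the multiset of nonzero multiplicities.

**Differential privacy.** Fix the public coins. The probability of a transcript $y$ is a product of one factor per user, and privacy bounds the ratio between any two values of a factor. Hence, if the types are independent with laws $p_1,\dots,p_n$,
$$\Pr[y]=c(y)\prod_{i=1}^n\langle g_i^y,p_i\rangle,\qquad g_i^y\in[1,e^\epsilon]^{\mathcal X}\subseteq[1,1+2\epsilon]^{\mathcal X}.\tag{1}$$

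**Private histograms.** Let $h:\mathcal X\to[m]\cup\{\perp\}$ be public, and let $\eta=\frac{e^\epsilon-1}{e^\epsilon+1}=\Theta(\epsilon)$. User $i$ is assigned a public uniform vector $\omega_i\in\{\pm1\}^m$. If her type is $x$, she sends a sign $y_i$ with mean $\eta\,\omega_i(h(x))$, or with mean $0$ if $h(x)=\perp$. This is $\epsilon$-private.

Given $x$, the vector $Z_i=y_i\omega_i$ has independent coordinates. Coordinate $h(x)$ has mean $\eta$, and the others have mean $0$. In particular $\mathbb E Z_iZ_i^{\mathsf T}=I$. So $\hat q=\frac1{\eta n}\sum_iZ_i$ is unbiased for the vector $q(b)=\Pr[h(x)=b]$. If $n\ge1/(\eta^2\Delta)$, then
$$\operatorname{Cov}(\hat q)\preceq\Delta I,\qquad \Pr\big[|\hat q(b)-q(b)|>t\big]\le2e^{-t^2/(2\Delta)}.\tag{2}$$
We call $\hat q$ a *histogram of $h$ with noise $\Delta$*. Every histogram uses fresh users.

**Lemma 1.** *Let $Y_1,\dots,Y_s$ be independent random vectors in $\mathbb C^m$, each with mean $y$ and covariance $\preceq\Delta I$. Let $M$ be an $s$-linear form. For $L\subseteq[s]$ and $z\in[m]^L$, let $M_L(z)$ be its value with the basis vector $e_{z_l}$ in each position $l\in L$ and $y$ elsewhere. Then*
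$$\mathbb E\,|M(Y_1,\dots,Y_s)-M(y,\dots,y)|^2\le\sum_{L\ne\emptyset}\Delta^{|L|}\sum_z|M_L(z)|^2 .$$

*Proof.* Expand $Y_l=y+(Y_l-y)$. By independence, the terms for different sets $L$ are orthogonal, and $\bigotimes_{l\in L}(Y_l-y)$ has covariance $\preceq\Delta^{|L|}I$. ∎

**Miscellaneous.** We use four standard facts.

- *Negative association* [JP83]. For nonnegative nondecreasing functions of disjoint sets of multinomial counts, the mean of the product is at most the product of the means.
- *Rosenthal's inequality* [Ros70]. For independent centered $V_i$ and $r\ge1$, $\ \mathbb E|\sum V_i|^{2r}\le C_r\big((\sum\mathbb E|V_i|^2)^r+\sum\mathbb E|V_i|^{2r}\big)$.
- *Roos's theorem* [Roo99]. Let $V_x\in\{0,e_1,\dots,e_J\}$ be independent, with $\Pr[V_x=e_j]=\pi_{xj}$ and $\lambda_j=\sum_x\pi_{xj}$. Then $\sum_xV_x$ is within total variation distance $C\sum_j\lambda_j^{-1}\sum_x\pi_{xj}^2$ of $\bigotimes_j\mathrm{Poi}(\lambda_j)$.
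- $d_{\rm TV}(\mathrm{Poi}(a),\mathrm{Poi}(b))\le\min\{|a-b|,|\sqrt a-\sqrt b|\}\le|a-b|/\sqrt{\max\{b,1\}}$.

## 3 Non-Interactive Signaling Schemes

A tester's acceptance probability is a multilinear form in $s$ copies of $p$. Substituting $s$ independent histograms gives an unbiased estimate of it. To keep the variance small, we write the form in a basis where label-invariance makes most coefficients vanish.

**Theorem 2.** *Fix $d$ and $\delta\in(0,1)$. For every $s$ and every domain with $d$ features, there is a non-interactive one-bit scheme with $O(s^{d+2}/\epsilon^2)$ users that has the following property. For every $p$ and every function $f$ from patterns to $[0,1]$, the analyst can estimate $\mathbb E_{X\sim p^s}f(X)$ within $\delta$ with probability at least $1-\delta$.*

Taking $\delta=1/7$ and comparing the estimate with $1/2$ solves every label-invariant problem that has an $s$-sample tester.

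*Proof.* Put $\delta_0=\delta^2/6$ and $k=\lceil ds^2/\delta_0\rceil$. Use public coins to map each feature into $[k]$ by a uniformly random function. This changes the pattern of $s$ samples with probability at most $\delta_0$. So the expected absolute change in $\mathbb Ef(X)$ is at most $\delta_0$. From now on the hash functions are fixed, $p$ is the hashed distribution on $[k]^d$, and $X$ is an array of $s$ samples from it.

**A change of basis.** Allow arrays to contain a blank symbol $\star$. In the pattern of such an array, a blank is unequal to every other entry, including other blanks. Write $z\le y$ if $z$ is obtained from $y$ by blanking entries, and let $|z|$ count the non-blank entries. By inclusion–exclusion,
$$f(y)=\sum_{z\le y}\hat f(z),\qquad\text{where }\ \hat f(z)=\sum_{w\le z}(-1)^{|z|-|w|}f(w).$$
If a non-blank entry of $z$ is unique in its column, blanking it never changes the pattern, and the terms of $\hat f(z)$ cancel in pairs. Thus
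$$\hat f(z)=0\ \text{ unless every non-blank entry of $z$ is repeated in its column.}\tag{3}$$

**Truncation.** Divide the values of each feature into classes $K_t=\{v\in[k]:2^t\le v<2^{t+1}\}$, for $0\le t\le\log_2k$. If $d\le2$, set $r_t=\infty$. If $d\ge3$, set $r_t=Ak/2^t$, where $A$ is a large integer constant. Call $z$ *admissible* if each column has at most $r_t$ entries in $K_t$, for every $t$. Define
$$\hat g(z)=\hat f(z)\,\mathbf 1\{z\text{ admissible}\},\qquad g(y)=\sum_{z\le y}\hat g(z).$$

For a single row $w$, let $p(w)$ be the probability that a sample agrees with all non-blank entries of $w$. These numbers list all the marginals of $p$. The scheme is as follows.

1. If $d\ge3$, take a histogram of each feature with noise $c/(k^2\log k)$. Rename that feature's values in order of decreasing estimated probability.
2. For each $l\in[s]$ and each nonempty set of features, take a histogram of that marginal with noise $\Delta=c/s^{d+1}$. For each $l$, this gives an unbiased estimate $\hat p_l$ of the vector $(p(w))_w$, with covariance $\preceq\Delta I$.
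3. Output $\hat F=\sum_z\hat g(z)\prod_{l=1}^s\hat p_l(z_l)$, where $z_l$ is the $l$th row of $z$.

The analyst does the renaming after all signals arrive, so the scheme is non-interactive. Step 2 uses $O(s^{d+2}/\epsilon^2)$ users. Step 1 uses $O(s^4\log(2s)/\epsilon^2)$ users and is run only when $d\ge3$.

By (2), with probability at least $1-\delta/2$, every estimate in Step 1 has error at most $1/k$. We condition on such an outcome. The value named $v$ then has marginal probability at most $1/v+2/k\le3/v$.

Let $R_{jt}(y)$ count the entries of column $j$ of $y$ that lie in $K_t$ and are repeated in that column. Put
$$\Psi=\prod_{(j,t):\,R_{jt}(X)>r_t/2}3^{R_{jt}(X)}.$$

**Claim 3.** *(a) For every array $y$ we have $|g(y)|\le\prod_{(j,t):\,R_{jt}(y)>r_t}3^{R_{jt}(y)}$, and $g(y)=f(y)$ if this product is empty. (b) If $A$ is large enough, then $\mathbb E\Psi^2\le1+\delta_0$.*

*Proof.* (a) By (3) we may blank the unrepeated entries of $y$. Let $Y_{jt}$ be the set of remaining positions in column $j$ whose values lie in $K_t$. An array $w\le y$ is specified by subsets $W_{jt}\subseteq Y_{jt}$. The coefficient of $f(w)$ in $g(y)$ is
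$$\prod_{j,t}\ \sum_{W_{jt}\subseteq Z\subseteq Y_{jt},\ |Z|\le r_t}(-1)^{|Z|-|W_{jt}|}.$$
If $|Y_{jt}|\le r_t$, the $(j,t)$ factor equals $\mathbf 1\{W_{jt}=Y_{jt}\}$. Otherwise its absolute values, summed over $W_{jt}$, total at most $3^{|Y_{jt}|}$.

(b) If $d\le2$ then $\Psi=1$, so assume $d\ge3$. Let $\Psi_j$ collect the factors of column $j$, and put $b=e\cdot9^d$. Hölder's inequality and negative association give
$$\mathbb E\Psi^2\le\max_j\mathbb E\Psi_j^{2d}\le\max_j\prod_t\Big(1+e^{-r_t/2}\,\mathbb E\,b^{R_{jt}(X)}\Big).$$

We show that $\mathbb E\,b^{R_{jt}(X)}\le\exp(9b^2s^2/2^t)$. If $2^t<3bs$, this follows from $R_{jt}(X)\le s$. Otherwise, a value in $K_t$ has probability $q\le3/2^t\le1/(bs)$, and its multiplicity $N$ satisfies
$$\mathbb E\,b^{N\mathbf 1\{N\ge2\}}\le1+\sum_{m\ge2}\frac{(bsq)^m}{m!}\le1+(bsq)^2.$$
Multiplying over the at most $2^t$ values, again by negative association, gives the stated bound.

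For $A\ge36b^2$ it follows that $\mathbb E\Psi^2\le\prod_t(1+e^{-r_t/4})\le\exp\big(\sum_{i\ge0}e^{-A2^i/4}\big)$. This tends to $1$ as $A$ grows. ∎

**Bias.** We have $\mathbb E\hat F=\mathbb Eg(X)$. If $\Psi=1$, then $g(X)=f(X)$. Otherwise $\Psi\ge3$, and $|g(X)-f(X)|\le\Psi+1\le\Psi^2-1$. So the bias is at most $\delta_0$.

**Variance.** Fix a set $L$ of $l\ge1$ rows and an array $z$ on those rows. The coefficient $M_L(z)$ in Lemma 1 is $\mathbb E\,g_L(z,X)$, where
$$g_L(z,X)=\sum_{z'\le X_{L^c}}\hat g(z,z')=\sum_{w\le z}(-1)^{|z|-|w|}\,g(w,X_{L^c}).\tag{4}$$

Consider an array $y=(w,X_{L^c})$ in the last sum. Let $l_{jt}$ count the entries of column $j$ of $w$ in $K_t$. Then $R_{jt}(y)\le R_{jt}(X)+2l_{jt}$. If $R_{jt}(y)>r_t$ while $R_{jt}(X)\le r_t/2$, this forces $R_{jt}(y)\le4l_{jt}$. Claim 3(a) therefore gives $|g(y)|\le81^{dl}\Psi$. The sum has at most $2^{dl}$ terms, so
$$|g_L(z,X)|\le162^{dl}\,\Psi.\tag{5}$$

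**Claim 4.** *For each $X$ and $L$, at most $(Cs^dl)^l$ arrays $z$ have $g_L(z,X)\ne0$.*

*Proof.* By (3) and the first sum in (4), such a $z$ is admissible. Moreover, each of its non-blank entries either occurs in the same column of $X$ or is repeated in its column of $z$.

We count the possibilities for one column. There are at most $2^l$ ways to choose which positions hold a blank or a value from $X$, and at most $s+1$ ways to fill each of them. Every value used in the remaining positions is used there at least twice.

There are at most $2^m(Km)^{m/2}$ ways to fill $m$ positions from $K$ values so that each used value is repeated. Indeed, first choose the positions of the first occurrences. If there are $b\le\min\{K,m/2\}$ of them, there are at most $K^bb^{m-b}\le(Kb)^{m/2}$ fillings. Taking $K=k=O(s^2)$ gives at most $(Cs\sqrt l)^l$ possible columns. This proves the claim for $d\le2$.

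For $d\ge3$, let $t_0$ be the least integer with $2^{t_0}\ge k/l$. Give level $0$ to the values below $2^{t_0}$, and level $i\ge1$ to those in $K_{t_0+i-1}$. By admissibility, at most $Al\,2^{1-i}$ positions have level $i\ge1$. The levels of the remaining positions therefore sum to at most $4Al$, and can be assigned in at most $2^{(4A+1)l}$ ways.

At each level, the number of available values times the number of positions is at most $Ak$. Applying the filling bound level by level costs at most $2\sqrt{Ak}=O(s)$ per position. So there are at most $(Cs)^l$ possible columns, which proves the claim. ∎

Lemma 1, Jensen's inequality, (5) and Claim 4 now give
$$\operatorname{Var}\hat F\le\mathbb E\Psi^2\sum_{l\ge1}\frac{s^l}{l!}\,\Delta^l\,(Cs^dl)^l\le2\sum_{l\ge1}\big(eC\Delta s^{d+1}\big)^l\le\delta_0^2,$$
provided the constant in $\Delta$ is small enough. Hashing, bias and noise each contribute at most $\delta_0$ to the expected error. By Markov's inequality, the failure probability is at most $\delta/2+3\delta_0/\delta=\delta$. ∎

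### 3.1 The Exponent $d+2$ is Optimal

With two or more features, a distribution can describe its own labels to a non-private tester. This lets us place a hidden parity inside a label-invariant problem.

**Theorem 5.** *For every fixed $d$ and all large $s$, there is a label-invariant problem on $d$ features that can be solved with $s$ samples, for which non-interactive schemes need $\Omega\big((s/\log s)^{d+2}/\epsilon^2\big)$ users. For $d\ge2$ the same bound holds for interactive schemes.*

*Proof.* Let $k$ be the largest power of two with $Ck\log k\le s$, where $C$ is a large constant. Put $T=k^d$ and $\gamma=1/k$. Identify $[k]^d$ with $\mathbb F_2^D$, where $D=\log_2T$, and let $\chi_a(x)=(-1)^{a\cdot x}$. For every $g\in[1,1+2\epsilon]^{\mathcal X}$, Parseval's identity gives
$$\sum_{a\ne0}\big(\langle g,\chi_a\rangle/T\big)^2\le\epsilon^2.\tag{6}$$

In each case below we define a pair of distributions for every $a\neq0$, one in $H_0$ and one in $H_1$. We show that the KL divergence between their transcripts is at most $n\gamma^2\epsilon^2/(T-1)$ on average over $a$. It suffices to show this for fixed public coins. By Pinsker's inequality, a tester requires each divergence to be at least $2/9$. Hence $n=\Omega(k^{d+2}/\epsilon^2)$.

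**One feature.** Let $H_0$ consist of all relabelings of the distributions $p_a=(1+\chi_a)/T$. Let $H_1$ consist of all relabelings of $q_a=p_a-\gamma\chi_a/T$. The non-private tester rejects if it sees more than $k/2$ distinct values. This never happens under $H_0$. Under $H_1$ it happens with probability $1-o(1)$, by the coupon collector bound.

A user of type $x$ sends $y$ with probability $c(y)g^y(x)$, where $g^y\in[1,1+2\epsilon]^{\mathcal X}$ and $\sum_yc(y)\le1$. Bounding KL divergence by $\chi^2$-divergence, her signal contributes at most $\sum_yc(y)(\gamma\langle g^y,\chi_a\rangle/T)^2$. The signals are independent, so summing over users and applying (6) gives the required bound.

**Two or more features.** Define the *skeleton* to be the $2k-1$ types
$$(1,1,\dots,1),\ (2,1,\dots,1),\ (2,2,\dots,2),\ (3,2,\dots,2),\ \dots,\ (k,k,\dots,k).$$
A relabeling can be recovered from its image of the skeleton. The first type in this list is the only one whose first feature is shared with no other. Consecutive types share the second and the first feature alternately, so following these links recovers the whole list in order.

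Let $p_0$ draw a uniform skeleton type with probability $1-\gamma$, and a uniform type otherwise. Let $p_a=p_0+\gamma\chi_a/T$, so that the second component becomes uniform on the hyperplane $a\cdot x=0$. Let $H_0$ contain the relabelings of $p_0$, and $H_1$ those of all $p_a$ with $a\ne0$.

With probability $1-o(1)$, every skeleton type is sampled at least twice, and the second component supplies between $2D$ and $O(\log k)$ samples. Since $T\ge k^2$, with probability $1-o(1)$ these samples are also distinct and outside the skeleton. The tester reads the relabeling from the repeated types and undoes it. It accepts if the other samples span $\mathbb F_2^D$. This test is correct with probability $1-o(1)$.

By (1), the likelihood ratio of a transcript under $p_a$ against $p_0$ is $\prod_i(1+b_{ia})$, where
$$b_{ia}=\frac{\gamma\langle g_i^y,\chi_a\rangle}{T\langle g_i^y,p_0\rangle}.$$
The factor $1+b_{ia}$ is the likelihood ratio for changing only user $i$'s distribution. Hence $\mathbb E_{p_0}b_{ia}=0$, even under interaction. By (6), $\sum_{a\neq0}b_{ia}^2\le\gamma^2\epsilon^2$. Since $-\log(1+b)\le-b+b^2$ for $|b|\le1/2$, the divergence is at most $\sum_i\mathbb E_{p_0}b_{ia}^2$. Averaging over $a$ finishes the proof. ∎

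## 4 Interactive Signaling Schemes

It remains to treat interaction when $d=1$.

**Theorem 6.** *Fix $\delta>0$. For every $s$ and every domain, there is a three-round one-bit scheme with $O(s^{9/4}/\epsilon^2)$ users that has the following property. For every $p$, the law of its output is within total variation distance $\delta$ of the law of the profile of $s$ samples from $p$.*

*Proof.* It suffices to simulate the profile of $\mathrm{Poi}(s)$ samples with error $O(\delta)$, for $s$ larger than a constant $s_0$. Indeed, we can run that simulation with parameter $\max\{2s,s_0\}$, subsample, and rescale $\delta$. A public random hash lets us assume $T\le s^3$, at a cost of $O(1/s)$ in total variation.

The multiplicities to be simulated are independent variables $\mathrm{Poi}(\mu_x)$, where $\mu_x=s\,p(x)$. Set
$$\tau=s^{-1/9},\qquad\sigma^2=\kappa s^{-1/4},$$
where $\kappa\le1$ is a small constant. The constants $C$ below do not depend on $\kappa$. Every histogram has noise $\sigma^2/s^2$, and so uses $n_0=\lceil s^2/(\eta\sigma)^2\rceil=O(s^{9/4}/\epsilon^2)$ users.

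In the first round, take a histogram of the types. Call $x$ *heavy* if its estimated $\mu_x$ is at least $2\tau$, and *light* otherwise. Since $\tau/\sigma\ge s^{1/72}$, (2) shows that with probability $1-o(1)$ all heavy types have $\mu_x\ge\tau$ and all light types have $\mu_x\le3\tau$. We condition on such an outcome.

**Lemma 7.** *From the signals of at most $2n_0$ fresh users, the analyst can generate multiplicities for the heavy types whose joint law is within $o(1)$ of $\bigotimes_{x\text{ heavy}}\mathrm{Poi}(\mu_x)$ in total variation.*

The proof is in Appendix B. We handle the light types through their power sums. Put $M_r=\sum_{x\text{ light}}\mu_x^r$ and $\bar M_r=\max\{M_r,1\}$. Both are nonincreasing in $r$, since $3\tau\le1$.

**Lemma 8.** *For $2\le r\le10$ and any integer $m\ge1$, one round of $r$ histograms gives an estimate $\hat M_r$ with*
$$\mathbb E(\hat M_r-M_r)^2\le C\big(m(\sigma^2+M_2/m)^r+\tau^2M_r\big).$$

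*Proof.* Publicly give each light type a uniform bucket $b(x)\in[m]$ and a uniform $r$th root of unity $\zeta_x$, all independently. Put $y_b=\sum_{x:\,b(x)=b}\zeta_x\mu_x$.

Take $r$ histograms of the map that sends each light $x$ to $(b(x),\zeta_x)$ and each heavy $x$ to $\perp$. Each gives an unbiased estimate $\hat y^{(l)}$ of $y$, with covariance $\preceq r\sigma^2I$. Let $\hat M_r$ be the real part of $\sum_b\prod_l\hat y_b^{(l)}$. By Lemma 1, the mean squared distance between this sum and $\sum_by_b^r$ is at most
$$C\sum_b\big(\sigma^{2r}+\sigma^2\,\mathbb E|y_b|^{2r-2}\big).$$

We have $\mathbb E\zeta_x^a=0$ for $0<a<r$. So, given the buckets, the variables $y_b^r$ are independent with means $\sum_{b(x)=b}\mu_x^r$. Hence $\mathbb E|\sum_by_b^r-M_r|^2\le\sum_b\mathbb E|y_b|^{2r}$.

For $a\in\{r-1,r\}$, Rosenthal's inequality gives $\mathbb E|y_b|^{2a}\le C\big((M_2/m)^a+M_{2a}/m\big)$. The lemma follows, because $\sigma^2M_{2r-2}+M_{2r}\le10\tau^2M_r$. ∎

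The best number of buckets depends on the unknown $M_2$. After the first round, the scheme therefore continues as follows.

1. In round two, generate the heavy multiplicities by Lemma 7. Estimate $M_1$ with a histogram that merges all light types. Apply Lemma 8 with $r=2$ and a large constant $m$, and let $\tilde M$ be the larger of the result and $1$.
2. In round three, apply Lemma 8 for $r=2,\dots,10$ with $m=\lceil\tilde M/\sigma^2\rceil$.
3. For $j=1,\dots,10$, set
$$\hat\lambda_j=\max\Big\{0,\ \sum_{r=j}^{10}\frac{(-1)^{r-j}\hat M_r}{j!\,(r-j)!}\Big\}.$$
Output the nonzero heavy multiplicities, together with an independent $\mathrm{Poi}(\hat\lambda_j)$ number of copies of each $j$.

By Lemma 8 and Chebyshev's inequality, $\bar M_2/2\le\tilde M\le2\bar M_2$ with probability at least $1-\delta$. Condition on this event. Round three then has mean squared error at most $C(\bar M_2\sigma^{2r-2}+\tau^2M_r)$.

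Since $M_1\le s$, Hölder's inequality gives
$$M_2\le M_1^{\frac{r-2}{r-1}}M_r^{\frac1{r-1}},\qquad\text{and so}\qquad \bar M_2\,\sigma^{2r-2}\le\kappa\,s^{\frac{r-2}{r-1}-\frac{r-1}4}\,\bar M_r .$$
The exponent of $s$ equals $-\frac{(r-3)^2}{4(r-1)}\le0$. This is the step that determines the exponent $9/4$. The estimate of $M_1$ has variance at most $\sigma^2$. Therefore
$$\mathbb E(\hat M_r-M_r)^2\le C(\kappa+\tau^2)\bar M_r\qquad(1\le r\le10).\tag{7}$$

In a true Poisson sample, the light multiplicities are independent of the heavy ones. The probability that one of them exceeds $10$ is at most $M_{11}\le s(3\tau)^{10}=o(1)$. By Roos's theorem, the numbers of light types with multiplicities $1,\dots,10$ are within $O(\tau)$ of independent Poisson variables with means
$$\lambda_j=\sum_{x\text{ light}}e^{-\mu_x}\frac{\mu_x^j}{j!}\ \ge\ \frac{M_j}{e\cdot j!}.$$

The sum in Step 3, with each $\hat M_r$ replaced by $M_r$, is the Taylor expansion of $\lambda_j$, with remainder at most $M_{11}$. So (7) gives
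$$\mathbb E|\hat\lambda_j-\lambda_j|\le\big(C\sqrt\kappa+o(1)\big)\sqrt{\max\{\lambda_j,1\}}.$$
Replacing the $\lambda_j$ by the $\hat\lambda_j$ thus costs $C\sqrt\kappa+o(1)$ in total variation. Choosing $\kappa$ small and $s_0$ large completes the proof. ∎

### 4.1 The Exponent $9/4$ is Optimal

The proof above is tight at $r=3$, which points to three-way collisions as the hardest case.

**Theorem 9.** *For all large $s$, there is a label-invariant problem on one feature that can be solved with $s$ samples, for which every interactive scheme needs $\Omega(s^{9/4}/\epsilon^2)$ users.*

*Proof.* For $\theta\in[-3,3]^T$ with average $\bar\theta$, define
$$p_\theta(x)=\frac1T\Big(1+\frac{\theta_x-\bar\theta}{24}\Big).$$
Let $\rho$ be the density proportional to $(1-z^2)^{30}$ on $[-1,1]$. Let $\nu_+$ put mass $1/3$ at $2$ and mass $2/3$ at $-1$, and let $\nu_-$ be its reflection. The laws $\nu_\pm$ have mean $0$, equal second moments, and third moments $\pm2$.

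Our two priors take $\theta=\xi+\zeta$, with $\xi\sim\nu_\pm^{\otimes T}$ and $\zeta\sim\rho^{\otimes T}$ independent. Under them, $T^2\sum_xp_\theta(x)^3$ converges in probability to constants $c_-<c_+$. Choose $c_-<c_0<c_1<c_+$ and set
$$H_0=\Big\{p:\ T^2\sum_xp(x)^3\le c_0\Big\},\qquad H_1=\Big\{p:\ T^2\sum_xp(x)^3\ge c_1\Big\}.$$

For every $p$ on $[T]$, the sum $\sum_xp(x)^3$ can be estimated to any fixed relative error, with probability $2/3$, from $O(T^{2/3})$ samples [AOST17]. So we may take $T=\Theta(s^{3/2})$. It remains to prove that $n=\Omega(T^{3/2}/\epsilon^2)$. Put $\lambda=n\epsilon^2/T^2$. We may assume $T\lambda^2\le1$, since otherwise we are done.

Fix the public coins, and let $P_0$ be the law of the transcript under the uniform distribution. By (1), its likelihood ratio under $p_\theta$ is
$$L_y(\theta)=\prod_{i=1}^n\big(1+\langle a_i,\theta\rangle\big),\qquad\|a_i\|_\infty\le\frac\epsilon{12T},\tag{8}$$
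where the vectors $a_i$ depend on $y$. Every factor lies in $[3/4,5/4]$ on $[-3,3]^T$. Also $\sum_yP_0(y)L_y(\theta)=1$ on this cube, and hence, as a polynomial identity, on all of $\mathbb R^T$.

Let $\phi(y)\in[0,1]$ be the probability of accepting on transcript $y$, and define
$$F(\xi)=\sum_yP_0(y)\,\phi(y)\int\rho^{\otimes T}(\zeta)\,L_y(\xi+\zeta)\,d\zeta.$$
Proposition 12 in Appendix A gives $|\partial_x^rF|\le C_r\lambda^{r/2}$ on $[-2,2]^T$. Summing this bound over $x$ for $r=3$ would prove only a quadratic lower bound. The next lemma, proved in Appendix B, shows that the sum is much smaller.

**Lemma 10.** *If $T\lambda^2\le1$, then $\big|\sum_x\partial_x^3F(\xi)\big|\le C\sqrt T\lambda$ for every $\xi\in[-2,2]^T$.*

Interpolate between the priors by drawing $\xi$ from $\big((1-t)\nu_-+t\nu_+\big)^{\otimes T}$. Then
$$\frac{d}{dt}\,\mathbb EF(\xi)=\sum_x\mathbb E\int F\big(\xi+(z-\xi_x)e_x\big)\,(\nu_+-\nu_-)(dz).$$
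The signed measure $\nu_+-\nu_-$ integrates quadratics to $0$ and $z^3$ to $4$. By Taylor's theorem, the right side is $\frac23\,\mathbb E\sum_x\partial_x^3F(\xi)+O(T\lambda^2)$. By Lemma 10, this is $O(\sqrt T\lambda)$.

So the acceptance probabilities under the two priors differ by $O(\sqrt T\lambda)$, for every value of the public coins. A correct tester makes them differ by at least $1/3-o(1)$ on average. Hence $\lambda=\Omega(T^{-1/2})$, as required. ∎

**Open Problems.** (1) The analyst in Theorem 6 runs in time polynomial in $s$ and $1/\epsilon$, whereas the estimator in Theorem 2 is a sum of exponentially many terms. Can the exponent $d+2$ be attained efficiently? (2) Can the logarithmic gap between Theorems 2 and 5 be closed? (3) What is the interactive exponent when one feature is large and the others have constant size, as in two-sample testing?

## A Additional Claims

We use the following form of the chain rule. If $\ell(0)=0$, then at the origin
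$$\partial_{x_1}\cdots\partial_{x_r}e^{\ell}=\sum_{\text{partitions }\pi\text{ of }[r]}\ \prod_{J\in\pi}\Big(\prod_{j\in J}\partial_{x_j}\Big)\ell.\tag{9}$$

**Proposition 11.** *Let $\ell$ be a random smooth function of one variable, defined near $0$, with $\ell(0)=0$ and $\mathbb E\,(e^\ell)^{(2r)}(0)=0$. Suppose $|\ell^{(a)}(0)|\le C_0V^{a/2}$ for $2\le a\le2r$, where $V\ge0$ is a random variable. Then $\mathbb E\,\ell'(0)^{2r}\le C\,\mathbb EV^r$, where $C$ depends only on $r$ and $C_0$.*

*Proof.* Write $S=\ell'(0)$. In (9), the partition into singletons contributes $S^{2r}$. Any other partition has $j\le2r-2$ singletons and contributes at most $C|S|^jV^{r-j/2}$ in absolute value. By Young's inequality, $(e^\ell)^{(2r)}(0)\ge S^{2r}/2-CV^r$. Now take expectations. ∎

**Proposition 12.** *In the setting of (8), let $\theta\in[-3,3]^T$, and draw $y$ from the law of the transcript under $p_\theta$. For every partial derivative $\partial$ of order $r$, possibly mixed,*
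$$\mathbb E\big(\partial L_y(\theta)/L_y(\theta)\big)^2\le C_r\lambda^r.$$

*Proof.* Every derivative of $\log L_y$ of order $a\ge2$ is at most $C_an(\epsilon/T)^a\le C_a\lambda^{a/2}$ in absolute value. Since $\sum_yP_0(y)L_y\equiv1$, Proposition 11 applies along each coordinate with $V=\lambda$. It gives $\mathbb E(\partial_x\log L_y)^{2r}\le C_r\lambda^r$. The statement follows from (9) and Hölder's inequality. ∎

## B Missing Proofs

### B.1 Proof of Lemma 7

Draw $N\sim\mathrm{Poi}(n_0)$, and abort if $N>2n_0$. Collect the vectors $Z_i$ of Section 2 from $N$ users, with $h$ the identity map. Put $\beta=s/(\eta n_0)$, so that $n_0\beta^2\le\sigma^2$. For each heavy $x$, form the polynomial
$$K_x(w)=\prod_{i=1}^N\big(1+\beta Z_i(x)(w-1)\big).$$
Its coefficients sum to $1$. Output multiplicity $l$ with probability proportional to the positive part of the coefficient of $w^l$. This distribution is within $L_1$-distance $2\,\mathrm{neg}(K_x)$ of the coefficient vector, where $\mathrm{neg}$ denotes the total absolute value of the negative coefficients.

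Condition on the users' types, and let $n_x$ users have type $x$. The polynomials $K_x$ are now independent, and
$$\mathbb EK_x(w)=\Big(1+\frac s{n_0}(w-1)\Big)^{n_x}.$$
This is the generating function of $\mathrm{Bin}(n_x,s/n_0)$. Before conditioning, the $n_x$ are independent $\mathrm{Poi}(n_0p(x))$ variables, so these binomials have exactly the target law.

With probability $1-o(1)$ we have $N\le2n_0$ and $n_x\ge n_0\tau/(2s)$ for all heavy $x$. For such types, we show that $\mathbb E\,\mathrm{neg}(K_x)\le Ce^{-c\tau/\sigma}$. Summing over at most $s^3$ heavy types then proves the lemma.

Let $D=\sum_iZ_i(x)$. The variable $\beta D$ has mean at least $\tau/2$ and is subgaussian with variance parameter $2\sigma^2$. Pairing opposite signs gives
$$K_x(w)=\big(1+\operatorname{sgn}(D)\beta(w-1)\big)^{|D|}\,Q(w),\qquad Q(w)=\big(1-\beta^2(w-1)^2\big)^{(N-|D|)/2}.$$
For a polynomial $P=\sum_lP_lw^l$, let $\|P\|_{(R)}=\sum_l|P_l|R^l$. This norm is submultiplicative. Take $R=1/(4\sigma)\ge2$. Then
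$$\|Q-1\|_{(R)}\le e^{\sigma^2(R+1)^2}-1<1.$$

**The case $\beta D\ge\tau/4$.** Let $D_0=\lceil\tau/(4\beta)\rceil\le D$, and let $B$ be the generating function of $\mathrm{Bin}(D_0,\beta)$. Then $K_x$ is $BQ$ times a probability generating function, so $\mathrm{neg}(K_x)\le\mathrm{neg}(BQ)$.

Put $l_0=\tau/(32\sigma)$. This is at most $D_0/2$, since $\beta\le\sigma$. For $1\le l\le l_0$,
$$\frac{B_{l-1}}{B_l}=\frac{l(1-\beta)}{(D_0-l+1)\beta}\le\frac{8l}\tau\le R.$$
Hence, for $l\le l_0$, the $l$th coefficient of $BQ$ is at least $B_l(1-\|Q-1\|_{(R)})\ge0$. The later coefficients have total absolute value at most $2^{-l_0}\|B\|_{(2)}\|Q\|_{(2)}\le2e\cdot2^{-l_0}$.

**The case $\beta D<\tau/4$.** This has probability at most $e^{-\tau^2/(64\sigma^2)}$. We always have
$$\mathrm{neg}(K_x)\le\|K_x\|_{(1)}\le2\max\{1,e^{-2\beta D}\},$$
and the right side has second moment at most $4(1+e^{16\sigma^2})$. By Cauchy–Schwarz, this case contributes at most $Ce^{-\tau^2/(128\sigma^2)}$ to the expectation. ∎

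### B.2 Proof of Lemma 10

A scheme may measure a few directions very accurately. In those directions we move derivatives from the likelihood onto the smooth density $\rho$.

Fix $\xi$. For each transcript $y$, let $A=\sum_ia_ia_i^{\mathsf T}$. Its diagonal entries are at most $\lambda$. Let $\Pi$ project onto the eigenvectors of $A$ with eigenvalue at least $1$, and let $\Pi^\perp=I-\Pi$. Since $0\preceq\Pi\preceq A$, every entry of $\Pi$ is at most $\lambda$ in absolute value. For $h\in\mathbb R^T$, define
$$R_y(\zeta,h)=\rho^{\otimes T}(\zeta-\Pi h)\,L_y(\xi+\zeta+\Pi^\perp h).$$
For fixed $y$, translating $\zeta$ by $\Pi h$ shows that
$$\int R_y(\zeta,h)\,d\zeta=\int\rho^{\otimes T}(\zeta)\,L_y(\xi+\zeta+h)\,d\zeta.\tag{10}$$

Draw $(y,\zeta)$ with density $P_0(y)R_y(\zeta,0)$, and set $\Lambda(h)=R_y(\zeta,h)/R_y(\zeta,0)$. From now on, derivatives of $\Lambda$ and $\log\Lambda$ are taken at $h=0$.

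The density $\rho$ has $29$ continuous derivatives, all vanishing outside $(-1,1)$. We may therefore differentiate (10) under the integral, and sum over $y$ with weights $P_0(y)$ or $P_0(y)\phi(y)$. The first choice shows that every derivative of $\Lambda$ of order $1$ through $8$ has mean zero. The second gives
$$\sum_x\partial_x^3F(\xi)=\mathbb E[\phi(y)N],\qquad\text{where }N=\sum_x\partial_x^3\Lambda.$$
So it suffices to prove that $\mathbb EN^2\le CT\lambda^2$.

**Step 1: the form of $\log\Lambda$.** Put $b_x=1/(1-\zeta_x^2)$. Near the origin we can write
$$\log\Lambda(h)=\sum_j\psi_j(\langle w_j,h\rangle),\qquad|\psi_j^{(r)}(0)|\le C\quad(2\le r\le8).$$
Here the vectors $w_j$ are the $\Pi^\perp a_i$, one for each user, and the $b_x\Pi e_x$, one for each type. The derivative bounds follow from (8) and from $|(\log\rho)^{(r)}(\zeta_x)|\le Cb_x^r$.

Let $B=\sum_jw_jw_j^{\mathsf T}$ and $\Gamma=\max\{1,\|\Pi\operatorname{diag}(b_x^2)\Pi\|\}$. Then $B\preceq\Gamma(\Pi^\perp A\Pi^\perp+\Pi)$. The matrix in parentheses is dominated by both $I$ and $A$. Hence
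$$\|B\|\le\Gamma,\qquad B_{xx}\le\Gamma\lambda,\qquad|\partial_x^r\log\Lambda|\le C(\Gamma\lambda)^{r/2}\quad(2\le r\le8).\tag{11}$$

**Step 2: $\mathbb E\Gamma^6\le C$.** Let
$$q_x=\rho''(\zeta_x)/\rho(\zeta_x)=3480(b_x^2-b_x)-60b_x.$$
Then $b_x^2\le q_x+C$ and $\mathbb Eq_x^{12}\le C$. Bounding the operator norm by the Frobenius norm gives $\Gamma\le C+\sqrt Q$, where
$$Q=\|\Pi\operatorname{diag}(q_x)\Pi\|_F^2=\sum_{x,x'}\Pi_{xx'}^2\,q_xq_{x'}.$$

Expand $Q^3$ as a sum over six indices. Each term is a product of six factors $q_x$ and a function of $y$ bounded by $\lambda^6$.

Suppose exactly $a$ indices occur only once in a term. For each such index $x$, integrate by parts twice in $\zeta_x$. This removes $q_x$ and applies $\partial_x^2$ to $L_y$. By Cauchy–Schwarz and Proposition 12, the term has expectation at most $C\lambda^{6+a}$ in absolute value.

There are at most $CT^{a+(6-a)/2}$ such terms. Therefore
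$$\mathbb EQ^3\le C\sum_{a=0}^6(T\lambda^2)^{(6+a)/2}\le C,$$
which gives $\mathbb E\Gamma^6\le C$.

Now set $m_x=|\partial_x\log\Lambda|/\sqrt\lambda+\sqrt\Gamma$, so that $m_x\ge1$. By (11), Proposition 11 applies with $V=\Gamma\lambda$, and it gives $\mathbb Em_x^8\le C$.

**Step 3: the second moment of $N$.** Expand $\sum_{x,x'}\partial_x^3\partial_{x'}^3\Lambda$ by (9). This sum has mean zero. Call a block of a partition *mixed* if it meets both the first three and the last three differentiations. The partitions with no mixed block contribute exactly $N^2$. It therefore suffices to bound the expected absolute contribution of each other partition by $CT\lambda^2$.

Fix such a partition. Suppose its $t$th mixed block contains $r_t$ of the first three differentiations and $r_t'$ of the last three. Put $r=\sum_tr_t$ and $r'=\sum_tr_t'$, so $1\le r,r'\le3$. The partition contributes $u^{\mathsf T}Ku'$, where the vectors $u,u'$ collect the unmixed blocks and
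$$K_{xx'}=\prod_t\sum_j\psi_j^{(r_t+r_t')}(0)\,w_j(x)^{r_t}\,w_j(x')^{r_t'}.$$

By (11), $|u_x|\le C(\sqrt\lambda\,m_x)^{3-r}$, and likewise for $u'$. Thus
$$\|u\|\,\|u'\|\le C\lambda^{3-(r+r')/2}\sum_xm_x^4.$$

Next write $K=U^{\mathsf T}DU'$, where $D$ is diagonal with bounded entries. The rows of $U$ are indexed by tuples $(j_t)$ and have entries $\prod_tw_{j_t}(x)^{r_t}$, and $U'$ is defined in the same way from the $r_t'$.

The matrix $U$ consists of some of the rows of the matrix with entries $w_{j_1}(x)\cdots w_{j_r}(x)$, indexed by all tuples $(j_1,\dots,j_r)$. The Gram matrix of the latter is $B^{\circ r}$. The Schur product theorem and (11) give
$$\|U\|^2\le\|B^{\circ r}\|\le\|B\|\big(\max_xB_{xx}\big)^{r-1}\le\Gamma^r\lambda^{r-1}.$$
The same holds for $U'$ with $r'$ in place of $r$. So $\|K\|\le C\Gamma^3\lambda^{(r+r')/2-1}$.

Combining these bounds and applying Cauchy–Schwarz,
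$$\mathbb E|u^{\mathsf T}Ku'|\le C\lambda^2\sum_x\mathbb E[\Gamma^3m_x^4]\le C\lambda^2\sum_x\sqrt{\mathbb E\Gamma^6\;\mathbb Em_x^8}\le CT\lambda^2.$$
There are only a constant number of partitions, so $\mathbb EN^2\le CT\lambda^2$. ∎
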